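# A SHORT PROOF OF THE STEP BOUND FOR THE *gen*-OMP ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lozano, Nowicki and Świrszcz on the number of steps of generalized Orthogonal Matching Pursuit under restricted strong convexity. The proof consists of two one-step inequalities and one elementary integral. It also gives a stronger result: the logarithmic factor in the number of steps and the error term in the conclusion both disappear.

## 1. Introduction

We study how many steps the *gen*-OMP algorithm needs to do as well as a given sparse vector. The algorithm minimizes a convex function greedily. It repeatedly adds the coordinate with the largest partial derivative in absolute value, and then minimizes over all coordinates chosen so far.

Zhang [10] proved that the number of steps is at most a constant times the sparsity, times a restricted condition number, times a logarithm. His guarantee has an additive error that depends on the gradient at the sparse vector. Lozano, Nowicki and Świrszcz [6, Theorem 1.3] improved the constants by studying the orbits of a piecewise affine map. For least squares there are versions of Zhang's argument in [5, 9], and Cohen, Dahmen and DeVore [3] gave a structurally simpler proof with unoptimized constants.

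All these proofs divide the run into stages. In each stage the error contracts geometrically towards that of an intermediate sparse vector, and a separate argument counts the coordinates that have been found. The proof below uses a single comparison vector. It needs no stages, no induction on the sparsity and no count of the coordinates found.

We first state a fact about real sequences, Theorem 1.1. We then state the bound for the algorithm, Theorem 1.2, which contains the main theorem of [6] as Corollary 1.3. Sections 2 and 3 give the complete proofs, using no outside results. The Appendix, which is not needed for them, gives a direct proof of the auxiliary dynamical theorem of [6].

### 1.1. The piecewise linear function Φ

Fix $M\ge1$ and positive numbers $\ell,L,a_1,\dots,a_M$. With $z_+=\max(z,0)$, put

$$\Phi(t)=\sum_{i=1}^M a_i\,(t-\ell a_i)_+ ,\qquad t\ge0 .$$

**Theorem 1.1.** *Suppose that $r_0,\dots,r_K\in\mathbb R$ and $\gamma_0,\dots,\gamma_{K-1}\ge0$ satisfy*

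$$r_{k+1}\le r_k-\frac{\gamma_k^2}{4L},\qquad r_k\le\Phi(\gamma_k)\qquad(0\le k<K). \tag{1.1}$$

*If $K\ge 4LM/\ell$, then $r_K\le0$.*

The proof is in Section 2. In the application, $r_k$ is the excess of the objective over its value at the sparse vector, and $\gamma_k$ is the largest absolute value of a partial derivative.

### 1.2. Counting the steps of *gen*-OMP

Let $\mathcal Q:\mathbb R^d\to\mathbb R$ be convex and differentiable. Write $\operatorname{supp}(x)=\{i:x_i\ne0\}$ and $\|x\|_0=|\operatorname{supp}(x)|$. Starting from a set $F_0\subset\{1,\dots,d\}$, the algorithm does the following for $k=0,1,\dots$

1. It takes a minimizer $x(k)$ of $\mathcal Q$ among vectors supported in $F_k$. We write $q(k)=\mathcal Q(x(k))$.
2. It chooses any $j$ maximizing $|\nabla_j\mathcal Q(x(k))|$ and sets $F_{k+1}=F_k\cup\{j\}$.

The restricted strong convexity constants $\rho_s^\pm>0$ satisfy

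$$\rho_s^-\|u\|_2^2\le \mathcal Q(x+u)-\mathcal Q(x)-\nabla\mathcal Q(x)\cdot u\le\rho_s^+\|u\|_2^2 \tag{1.2}$$

for all $x$ and all $u$ with $\|u\|_0\le s$. In [6] the middle expression carries an absolute value, which changes nothing because $\mathcal Q$ is convex. Put $\rho(S)=\rho_S^-/\rho_1^+$.

Fix any $\bar x\in\mathbb R^d$, and let $\bar F=\operatorname{supp}(\bar x)$ and $M=|\bar F\setminus F_0|$.

**Theorem 1.2** (Step bound for *gen*-OMP)**.** *If an integer $S$ satisfies*

$$S\ge|\bar F\cup F_0|+\frac{4M}{\rho(S)},$$

*then $q(k)\le\mathcal Q(\bar x)$ for every integer $k\ge 4M/\rho(S)$.*

Let $\epsilon_S(\bar x)$ be the least $\epsilon\geq 0$ such that $|\nabla\mathcal Q(\bar x)\cdot u|\le\epsilon\|u\|_2$ whenever $\|u\|_0\le S$.

**Corollary 1.3** ([6, Theorem 1.3])**.** *For $c>0$ and an integer $S$, put*

$$\mu=(c+2)\Big(c+2\frac{\rho_M^+}{\rho_S^-}\Big),\qquad \kappa=\frac{M}{\rho(S)}\big(2\ln\mu+3\rho(S)+3\ln2\big).$$

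*If $S\ge|\bar F\cup F_0|+\kappa$, then for every integer $k\ge\kappa$,*

$$q(k)\le\mathcal Q(\bar x)+\frac{\epsilon_S(\bar x)^2}{c\,\rho_S^-}.$$

*Remark 1.4.* Zhang [10, Section III] conjectured that the factor $\ln(\rho_M^+/\rho_S^-)$ is necessary for OMP. Theorem 1.2 shows that it is not. Somani, Gupta, Jain and Netrapalli [8] gave upper and lower bounds for OMP that match up to logarithms. Axiotis and Sviridenko [1] obtained sparsity linear in the condition number, with arbitrarily small additive error, using a different algorithm. To our knowledge, Theorem 1.2 is new for OMP itself.

*Remark 1.5.* Let $\mathcal Q(x)=\|Ax-y\|_2^2$ and $F_0=\emptyset$. If $\delta_s$ denotes the restricted isometry constant of $A$, we may take $\rho_s^\pm=1\pm\delta_s$. When $\delta_{9M}\le1/3$, Theorem 1.2 gives

$$\|Ax(8M)-y\|_2\le\min_{\|z\|_0\le M}\|Az-y\|_2 .$$

The corresponding result in [10] uses $30M$ steps and $\delta_{31M}\le1/3$. We do not claim that the constant $4$ is optimal. For noiseless data and very small isometry constants, Wang and Shim [9] need only $\lceil2.8M\rceil$ steps.

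## 2. Proof of Theorem 1.1

Suppose that $r_K>0$. By (1.1), $r_0\ge\dots\ge r_K>0$. The function $\Phi$ is continuous, vanishes on $[0,\ell\min_i a_i]$, and then increases strictly to infinity. Hence there are unique $t_0\ge\dots\ge t_K>0$ with $\Phi(t_k)=r_k$.

For $k<K$, the second inequality in (1.1) gives $t_k\le\gamma_k$. The first then gives

$$\frac1{4L}\le\frac{r_k-r_{k+1}}{t_k^2}=\frac1{t_k^2}\int_{t_{k+1}}^{t_k}\Phi'(t)\,dt\le\int_{t_{k+1}}^{t_k}\frac{\Phi'(t)}{t^2}\,dt .$$

Sum over $k<K$. Since $\Phi'\ge0$, and $\Phi'(t)>0$ for large $t$,

$$\frac K{4L}<\int_0^\infty\frac{\Phi'(t)}{t^2}\,dt=\sum_{i=1}^M a_i\int_{\ell a_i}^\infty\frac{dt}{t^2}=\frac M\ell . \tag{2.1}$$

This contradicts $K\ge4LM/\ell$. ∎

*Remark 2.1.* Comparing a recurrence with an integral is a standard device. For $M=1$, Theorem 1.1 is essentially the recurrence behind the classical $O(1/k)$ bound for the squared error of greedy approximation [4], [2, Theorems 2.1 and 2.3], applied to $r_k+\ell a_1^2$. The point of (2.1) is that every coordinate contributes exactly $1/\ell$, whatever its size $a_i$.

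## 3. The one-step estimates for *gen*-OMP

Put $L=\rho_1^+$, $\ell=\rho_S^-$ and $\gamma_k=\max_i|\nabla_i\mathcal Q(x(k))|$.

### 3.1. Two inequalities

**Lemma 3.1.** *For every $k$ we have $q(k+1)\le q(k)-\gamma_k^2/(4L)$.*

*Proof.* Let $j$ be the index chosen at step $k$, and let $\mathbf e_j$ be the corresponding coordinate vector. For every real $\alpha$, the vector $x(k)+\alpha\mathbf e_j$ is supported in $F_{k+1}$. By the upper bound in (1.2),

$$q(k+1)\le q(k)+\alpha\nabla_j\mathcal Q(x(k))+L\alpha^2 .$$

Take $\alpha=-\nabla_j\mathcal Q(x(k))/(2L)$. ∎

**Lemma 3.2.** *If $|\bar F\cup F_k|\le S$, then*

$$q(k)-\mathcal Q(\bar x)\le\sum_{i\in\bar F\setminus F_0}|\bar x_i|\,\big(\gamma_k-\ell|\bar x_i|\big)_+ .$$

*Proof.* The vector $u=\bar x-x(k)$ is supported in $\bar F\cup F_k$. By the lower bound in (1.2),

$$q(k)-\mathcal Q(\bar x)\le\sum_{i\in\bar F\cup F_k}\big(-\nabla_i\mathcal Q(x(k))\,u_i-\ell u_i^2\big). \tag{3.1}$$

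If $i\in F_k$, then $\nabla_i\mathcal Q(x(k))=0$ by the minimality of $x(k)$, so the $i$-th term is at most $0$. Every other index in the sum lies in $\bar F\setminus F_0$ and has $u_i=\bar x_i$. Its term is therefore at most $|\bar x_i|(\gamma_k-\ell|\bar x_i|)_+$. These bounds are nonnegative, so we may sum them over all of $\bar F\setminus F_0$. ∎

*Remark 3.3.* Lemma 3.1 and inequality (3.1) are standard; see [7], the proof of [10, Lemma A.3], and [6, Section 3.3]. The usual next step amounts to bounding $a(\gamma-\ell a)$ by its maximum over $a$, which is $\gamma^2/(4\ell)$. This gives a geometric contraction. It also replaces $\Phi(t)$ by a multiple of $t^2$, for which the integral in (2.1) diverges logarithmically. Our departure from the earlier proofs is to keep the terms $a(\gamma-\ell a)_+$.

### 3.2. Proof of Theorem 1.2

The sequence $q(k)$ is nonincreasing. If $M=0$, then $\bar F\subset F_0$, so already $q(0)\le\mathcal Q(\bar x)$.

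Let $M\ge1$ and $K=\lceil4M/\rho(S)\rceil=\lceil 4LM/\ell\rceil$. For $k<K$ we have

$$|\bar F\cup F_k|\le|\bar F\cup F_0|+k\le S .$$

Take $r_k=q(k)-\mathcal Q(\bar x)$, and let $a_1,\dots,a_M$ be the numbers $|\bar x_i|$ with $i\in\bar F\setminus F_0$. Lemmas 3.1 and 3.2 are then the two inequalities (1.1). By Theorem 1.1, $q(k)\le q(K)\le\mathcal Q(\bar x)$ for all $k\ge K$. ∎

### 3.3. Proof of Corollary 1.3

The error term is nonnegative, so by Theorem 1.2 it suffices to check that $\kappa\ge4M/\rho(S)$. This is trivial for $M=0$. For $M\ge1$, taking a coordinate vector for $u$ in (1.2) shows that $\rho_M^+\ge\rho_S^-$. Hence $\mu>4$ and $2\ln\mu+3\ln2>7\ln2>4$. ∎

## Appendix. The piecewise affine map $g$

In [6], Corollary 1.3 is derived from a bound on the orbits of a map $g$ [6, Theorem 1.2]. The proof above bypasses this map. For completeness, we show that the bound on its orbits follows from double counting.

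Fix $0<\rho<1<\mu$, an integer $M\ge1$ and real numbers $Q_0,\dots,Q_M$ with $Q_M=0$. Put $Q_{-1}=+\infty$. For $0\le j<i\le M$, let

$$f_{i,j}(p)=p-\frac{\rho}{i-j}(p-Q_i)\qquad\text{if } \frac{Q_j}{\mu}\le p<\frac{Q_{j-1}}{\mu}\text{ and }p\ge Q_i .$$

For $1\le j\le M$, let $h_j(p)=Q_j$ if $Q_j<p<Q_{j-1}/\mu$. Elsewhere these maps are the identity. Set $f=\min f_{i,j}$, $h=\min h_j$ and $g=h\circ f$.

These are the definitions as they are used in the arguments of [6]. The printed ones interchange the endpoints of the interval for $f_{i,j}$, omit $f_{i,0}$ and $h_M$ from the minima, and leave the starting point $Q_0$ outside the interval for $f_{i,0}$.

**Proposition A.1.** *If $n>\frac M\rho(2\ln\mu+2\rho+2\ln2)$, then $g^n(Q_0)\le0$. If all $Q_i$ are nonnegative, then $g^n(Q_0)=0$ for these $n$.*

This includes the range $n\ge\frac M\rho(2\ln\mu+3\rho+3\ln2)$ of [6].

*Proof.* When all $Q_i\ge0$, the map $g$ preserves $[0,\infty)$, so only the first claim needs proof. Put $p_k=g^k(Q_0)$ and suppose that $p_n>0$. None of the maps increases its argument, so $p_0\ge\dots\ge p_n>0$. For $k\le n$, define

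$$j_k=\min\{m:Q_m\le\mu p_k\},\qquad i_k=\min\{m:Q_m\le p_k/2\}.$$

Then $0\le j_k\le i_k\le M$ and $i_k\ge1$, and both sequences are nondecreasing. Call $k<n$ *regular* if $(i_{k+1},j_{k+1})=(i_k,j_k)$. At least $n-2M$ indices are regular.

Let $k$ be regular, and write $(i,j)=(i_k,j_k)$. If $i=j$, then $f(p_k)\le p_k<Q_{j-1}/\mu$ gives

$$p_{k+1}\le h_j(f(p_k))\le Q_j\le p_{k+1}/2,$$

which is impossible. Thus $j<i$, and $p_{k+1}\le f_{i,j}(p_k)\le\big(1-\frac{\rho}{2(i-j)}\big)p_k$. Consequently

$$\rho/2\le(i_k-j_k)\ln(p_k/p_{k+1}). \tag{A.1}$$

Fix $0\le m<M$. The indices $k\le n$ with $j_k\le m<i_k$, if there are any, form an interval $[v,w]$, and

$$p_v/2<\min(Q_0,\dots,Q_m)\le\mu p_w .$$

A regular $k$ in this interval has $k+1$ in it as well. So the sum of $\ln(p_k/p_{k+1})$ over these regular $k$ is at most $\ln(p_v/p_w)<\ln(2\mu)$.

Now sum over $m$. Each regular $k$ is counted $i_k-j_k$ times, so (A.1) gives $(n-2M)\rho/2\le M\ln(2\mu)$. This contradicts the assumption on $n$. ∎
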